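# Counterfactually Fair Regression without the Sensitive Attribute

Claude

*Autonomous unpublished manuscript*

## Abstract

We study counterfactually fair regression when the predictor is *blind*, that is, may not use the sensitive attribute. Fairness is defined with resampled noise, as in Generali Lince, Gaucher, Vie and Loiseau (2026), who treat the case where the attribute is available. We first consider two groups whose ability is read off a common index. We show that blind counterfactual fairness is then equivalent to differential privacy of the ability, with a budget equal to the power of the remaining features to reveal the group. For monotone outcomes, we obtain the optimal blind predictor and the whole risk–unfairness frontier in closed form. Next, we allow any $K$ groups and any bounded outcome. If the group can be guessed with error $\epsilon$ at every ability level, the worst-case price of blindness under exact fairness is $\Theta(\min\{K\epsilon,\epsilon^{2/3}\})$. Finally, given accurate black-box regressors, we construct a blind post-processor with unfairness and excess risk $\tilde O(n^{-1/3})$, and we prove a matching lower bound.

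## 1 Introduction

Counterfactual fairness (CF) [2] asks that a prediction be unaffected by an intervention on a sensitive attribute. Generali Lince, Gaucher, Vie and Loiseau [1] showed that, with resampled noise, CF is demographic parity conditional on a latent ability. They derived the optimal fair regressor, its relaxation, and a post-processor with rate $\tilde O(n^{-1/3})$.

Their predictor needs the sensitive attribute twice: to recover the ability, and to select a transport map. In admissions, lending and hiring, the attribute is often unavailable or forbidden when the decision is made. We ask what can be achieved in that case, by which predictor, and at what price.

Blindness changes the structure of the problem. Consider a student's transcript. It indicates one ability if the student belongs to an advantaged group, and a higher one otherwise. A blind predictor treats these two students alike. Fairness ties the second student to advantaged students with better transcripts, and the argument repeats. Ability levels are thus linked in chains, typically infinite, and the problem can no longer be solved one level at a time.

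**Contributions.**

- **Blind CF is a privacy constraint.** We characterize the score distributions that blind CF predictors can produce. For two groups they are exactly the differentially private channels from ability to score (Proposition 1).
- **Closed-form blind optimum.** For two groups and monotone outcomes, the optimum is the limit of two alternating conditional expectations (Theorem 1). In the linear Gaussian model it is nonlinear, and its price is exponentially smaller, in the separation of the groups, than that of the best affine fair predictor (Corollary 1).
- **Sharp price of blindness.** For any number of groups and any ability map, we determine the worst-case cost of exact blind CF up to an absolute constant (Theorem 2).
- **Post-processor with finite-sample guarantees.** We attain the rate $\tilde O(n^{-1/3})$ and show that it is optimal up to logarithms (Theorems 3 and 4).
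- **Relaxed CF.** A geometrically stopped random walk traces the whole blind risk–unfairness frontier (Theorem 5).

The two-group closed forms of [1] are the special cases of Theorems 1 and 5 in which the features determine the group.

## 2 Related work

**Counterfactual fairness.** The optimal predictors of [1], and of [3] for invertible causal models, take the attribute as an input. Nilforoshan et al. [4] use a Markov chain argument to show that counterfactual constraints can force constant decisions. Chains appear here too, and we compute how much information survives them. Rank-preserving counterfactuals are proposed as a modelling choice in [5, 6]. In Theorem 1, one particular rank-preserving coupling is instead singled out by optimality.

**Demographic parity.** With access to the attribute, optimal fair regression is a Wasserstein barycenter problem [7, 8], and its relaxation follows a geodesic [9]. The closest blind results are those of Divol and Gaucher [10] and Generali Lince et al. [11]. They reduce exact and penalized marginal parity for two groups to two-dimensional transport problems, which have no closed form in general. That optimal blind rules implicitly infer the group is observed in [10, 13]. Blind post-processing for marginal parity is analyzed in [12], and our estimator follows the no-regret approach of [14]. In these works the constraint involves no conditioning variable that depends on the hidden group. To our knowledge, the blind optimum for the criterion of [1] has not been determined before.

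**Connection between fairness and privacy.** Dwork et al. [15] noted that individual fairness generalizes differential privacy. In our setting the privacy constraint is a consequence of group fairness, and the feature distribution sets its budget. We use the testing formulation of privacy [16] and Blackwell's theorem [17]. Optimal private mechanisms on a chain are known to saturate the constraints [18, 19], and canonical noise distributions are built by iterating a trade-off function [20, 21]. These are precedents for the chain structure in Theorem 1. The exponent $2/3$ in Theorem 2 also occurs for the staircase mechanism [22].

## 3 Preliminary

**Notation.** We write $[K]=\{1,\dots,K\}$. All spaces are standard Borel. For random variables, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the $L^2$ norm and inner product. We write $\mathcal W_p$ for the Wasserstein distance of order $p$.

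### 3.1 Causal model

Let $X\in\mathcal X$ be the features, $Y\in L^2$ the outcome, and $S\in[K]$ the group, with $w_s=\mathbb P(S=s)>0$. As in [1], the ability $V\in\mathcal V$ has law $\nu$, is independent of $S$, and equals $\psi(X,S)$ for a known measurable map $\psi$. Put
$$f^*=\mathbb E[Y\mid X,S],\qquad \eta(X)=\mathbb E[Y\mid X],\qquad \pi_s(X)=\mathbb P(S=s\mid X).$$

A *predictor* $f$ is a Markov kernel from $\mathcal X\times[K]$ to $\mathbb R$, and $Z$ denotes its output. It is *blind* if it does not depend on $s$. We call unrestricted predictors *aware*. A blind predictor can compute the candidate abilities $\psi(x,1),\dots,\psi(x,K)$, but it does not know which is correct.

Let $\mu_{f|v,s}$ be the law of $Z$ given $(V,S)=(v,s)$, with c.d.f. $F_{f|v,s}$. By [1, Proposition 1], $f$ is CF if and only if $\mu_{f|v,s}$ does not depend on $s$ for $\nu$-almost every $v$. We take this as the definition and write $\mu_{f|v}$ for the common law. The risk and the unfairness are those of [1]:
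$$\mathcal R(f)=\mathbb E(Z-f^*)^2,\qquad \mathcal U(f)=\int\min_\mu\sum_s w_s\mathcal W_2^2(\mu_{f|v,s},\mu)\,d\nu(v).$$
Let $\mathcal R^{\rm aw}$ and $\mathcal R^{\rm bl}$ be the infima of $\mathcal R$ over aware and blind CF predictors. Their difference is the *price of blindness*.

**Assumption 1 (common index).** We have $\psi(x,s)=h_s(T(x))$, where $T:\mathcal X\to\mathcal T$ is measurable and each $h_s:\mathcal T\to\mathcal V$ is a Borel bijection. The laws of $T=T(X)$ in the different groups have the same null sets.

This assumption is not needed for Theorems 2 and 3. It holds in every aware problem, after appending $S$ to the features and taking $T=V$.

**Illustration.** The index $T$ is a test score and $V$ is its percentile within the student's group. The other features, such as school or postcode, may be proxies for the group.

### 3.2 Blind counterfactual fairness: a privacy characterization

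The trade-off function $\beta_{P,Q}(\alpha)$ is the least type II error of a level-$\alpha$ test of $P$ against $Q$. Differential privacy in the sense of [16] is a lower bound on the trade-off function between the outputs of neighbouring inputs. Let $Q_{t,s}$ be the law of $X$ given $(T,S)=(t,s)$.

**Proposition 1.** *Under Assumption 1, a kernel $(\mu_v)_{v\in\mathcal V}$ is the conditional law of some blind CF predictor if and only if, for almost every $t$, a single Markov kernel maps $Q_{t,s}$ to $\mu_{h_s(t)}$ for all $s$. For $K=2$ this is equivalent to*
$$\beta_{\mu_{h_1(t)},\,\mu_{h_2(t)}}\ \ge\ \beta_{Q_{t,1},\,Q_{t,2}}\quad\text{for almost every }t.$$

The proof is in Appendix B. For example, let $X=(T,R)$ with $T=V-\Delta\mathbf 1_{S=2}$, where $V$ has a positive density on $\mathbb R$ and $R$ is independent of $V$ given $S$. Call two abilities neighbours if they differ by exactly $\Delta$.

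- If $R$ reports $S$ with error probability $\epsilon<1/2$, blind CF is pure $\log\frac{1-\epsilon}{\epsilon}$-differential privacy.
- If $R\sim N(\gamma\mathbf 1_{S=2},1)$, blind CF is $\gamma$-Gaussian differential privacy.
- If $R$ is independent of $S$, blind CF means $\mu_{v+\Delta}=\mu_v$. A fair score that is stochastically nondecreasing in ability is then independent of ability.

## 4 Closed-form solution and price of blind fair regression

### 4.1 Closed form for two groups

Let $K=2$ and let Assumption 1 hold. The solution ranks individuals by how strongly their features suggest group 2.

A *proxy score* is a real function $W=W(X)$ with two properties:

1. its conditional c.d.f. $F_{v,s}$ given $(V,S)=(v,s)$ is continuous;
2. $\pi_2(X)=p(T,W)$ for a measurable $p$ that is nondecreasing in its second argument.

If $\pi_2(X)$ has no atoms given $T$, we may take $W=\pi_2(X)$. Otherwise we append an independent uniform variable to $X$ and break ties with it, so a proxy score always exists (Appendix A).

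The rank $U=F_{V,S}(W)$ is uniform and independent of $(V,S)$. Almost surely, the triples $(T,W,S)$ and $(V,U,S)$ determine each other. Let $H$ be the space of square-integrable functions of either triple. Each $g\in H$ can be written as $g(T,W,S)$ or as $g_S(V,U)$. Define two orthogonal projections of $H$:
$$Ag=\mathbb E[g\mid V,U]=\sum_s w_s\,g_s(V,U),\qquad Bg=\mathbb E[g\mid X]=\sum_s\pi_s(X)\,g(T,W,s).$$
The first makes a predictor fair and the second makes it blind. Let $\Pi$ be the orthogonal projection onto the intersection of their ranges. Finally, define the *bonus* that $g$ gives group 2 at equal features:
$$\partial g=g(T,W,2)-g(T,W,1)\ \text{ on }O=\{0<\pi_2(X)<1\},\qquad \partial g=0\ \text{ off }O.$$

**Assumption 2 (monotone outcome).** For some proxy score:

- (a) $f^*=y_S(V,U)$, with each $y_s(v,\cdot)$ nondecreasing;
- (b) $\partial(Af^*)\ge0$.

Under (a), $y_s(v,\cdot)$ is a conditional quantile function of $f^*$. Hence $f^{\rm aw}=Af^*$ is the barycentric predictor of [1]. Condition (b) says that it never scores group 2 lower at equal features.

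The main example is the following. The index and the ability are real, $h_1\le h_2$, and within each group $f^*$ is a nondecreasing function of ability. Assumption 2 then holds *whatever the distribution of the other features*, since $\partial(Af^*)=\bar y(h_2(T))-\bar y(h_1(T))$ on $O$, where $\bar y=\sum_sw_sy_s$.

**Theorem 1.** *Let $K=2$ and let Assumptions 1 and 2 hold. The predictor*
$$f^{\rm bl}=\Pi f^*=\lim_{k\to\infty}(BA)^k\eta\qquad\text{(limit in }L^2)$$
*is blind and CF. Every blind CF predictor $f$, randomized or not, satisfies*
$$\mathcal R(f)\ \ge\ \mathcal R(f^{\rm bl})+\int\mathcal W_2^2(\mu_{f|v},\mu_{f^{\rm bl}|v})\,d\nu(v).$$
*The price of blindness equals $\|f^{\rm aw}-f^{\rm bl}\|^2$. For every $c\in\mathbb R$, the rule $\mathbf 1\{f^{\rm bl}>c\}$ maximizes $\mathbb E[Z(Y-c)]$ among blind CF rules with values in $\{0,1\}$.*

*Sketch of proof.* Rearrange the output of $f$ increasingly in $U$ within each cell $(V,S)$, and call the result $q$. This can only lower the risk. A Neyman–Pearson argument shows that blindness forces $\partial q\le0$. On the other hand, all iterates of $AB$ started at $f^{\rm aw}$ have a nonnegative bonus. These opposite signs make the inner product with $q$ nondecreasing along the iteration, and passing to the limit gives the result. See Appendix C. ∎

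**Illustration.** Link a record $(t,w)$, read as coming from group 1, to the record of group 2 with the same ability and rank. Read the new record as coming from group 1 and continue, in both directions. The optimal score is the mean outcome on the resulting chain.

If $X$ determines $S$, then $B$ is the identity and (b) is vacuous. Under the non-atomicity condition of [1], $W=\arctan f^*+4S$ is a proxy score satisfying (a). Theorem 1 then returns the predictor $f^{\rm aw}$ of [1].

**Remark (misspecification).** The projection $\Pi f^*$ is blind and exactly CF for every outcome. Suppose that $\|f^*-g\|\le\delta$ for some $g$ satisfying Assumption 2. For every blind CF predictor $f$, Theorem 1 applied to $g$ gives
$$\mathcal R(\Pi f^*)^{1/2}\le\|\Pi g-g\|+\delta\le\|Z-g\|+\delta\le\mathcal R(f)^{1/2}+2\delta .$$

### 4.2 The price of blindness for any number of groups

We now drop Assumptions 1 and 2. Let $\mathcal P(K,\epsilon,M)$ be the class of models with $K$ groups and $|f^*|\le M$ in which some classifier $\hat s$ satisfies $\mathbb P(\hat s(X)\ne S\mid V,S)\le\epsilon$ almost surely. Substituting $\hat s(X)$ for $S$ in an aware predictor gives only approximate fairness. The next result gives the cost of exact fairness.

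**Theorem 2.** *For all $K\ge2$, $\epsilon\in(0,1)$ and $M>0$,*
$$\tfrac18M^2\min\{K\epsilon,\epsilon^{2/3}\}\ \le\ \sup_{\mathcal P(K,\epsilon,M)}\big(\mathcal R^{\rm bl}-\mathcal R^{\rm aw}\big)\ \le\ 29M^2\min\{K\epsilon,\epsilon^{2/3}\}.$$

*Sketch of proof.* With probability $K\epsilon$, replace the plug-in output by a draw that imitates the errors made on the other groups. These draws are themselves sometimes misdirected, and a contraction argument resolves the circularity. Alternatively, round to $J$ levels and cancel the errors against uniform noise, at a cost of order $J^{-2}+J\epsilon$. For the lower bound, a cyclic model forces local differential privacy on $K$ ability levels. See Appendix D. ∎

## 5 Estimation of the fair regression function

This section allows any $K$, $\psi$ and bounded $f^*$, rescaled so that $f^*\in[0,1]$. The weights $w_s$ are known, and $w_{\min}=\min_sw_s$. We are given measurable black boxes $\hat\eta:\mathcal X\to[0,1]$ and $\hat\pi$, which approximate $\eta$ and $\pi$ and are treated as fixed.

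**Assumption 3.** The ability is uniform on $[0,1]$, and $X=\phi(V,S,R)$ for a known measurable $\phi$. For some $L_{tv}\ge1$, the law of $R$ given $(V,S)=(v,s)$ is $L_{tv}$-Lipschitz in $v$ in total variation.

For instance, if $X=(T,R)$ then $\phi(v,s,r)=(h_s^{-1}(v),r)$. This assumption plays the role of the Lipschitz c.d.f. condition of [1]. It uses a stronger metric, but it requires no regularity of the black boxes and no bound on the dimension of $R$. We observe $n$ independent copies of $(V,S,R)$, without outcomes. The attribute is therefore used for calibration only.

### 5.1 Post-processing estimator

For a bounded function $G(v,s,z)$, put
$$G^\circ(v,s,z)=G(v,s,z)-\sum_{s'}w_{s'}G(v,s',z),\qquad \Phi_G(v,s,z)=\int_z^1G^\circ(v,s,u)\,du .$$
Set
$$\varepsilon_n=\Big(\frac{L_{tv}\log n}{nw_{\min}}\Big)^{1/3},\qquad L=\lceil L_{tv}/\varepsilon_n\rceil,\qquad N=\Big\lfloor\frac{nw_{\min}}{4L}\Big\rfloor .$$

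**Algorithm 1 (blind post-processing with tolerance $\tau$).**

1. Reserve the first $N$ observations, written $(X_i,V_i,S_i)$. Cut $[0,1]$ into $L$ equal intervals $\mathcal I_\ell$. Let $R_{i,\ell,s}$ be the value of $R$ for the $i$-th remaining observation with $V\in\mathcal I_\ell$ and $S=s$. If a cell has fewer than $N$ observations, return the constant $0$.
2. For each $\theta\in\{1/n,2/n,\dots,1\}$, start from $a_1=0$ and $G_1=0$. For $i=1,\dots,N$:
   - Let $f_i(x)$ be the smallest minimizer over $z\in[0,1]$ of $a_i(z-\hat\eta(x))^2+\sum_s\hat\pi_s(x)\Phi_{G_i}(\psi(x,s),s,z)$.
   - Put $r_i=(f_i(X_i)-\hat\eta(X_i))^2-\theta$. For $v\in\mathcal I_\ell$, put $\hat F_i(v,s,z)=\mathbf 1\{f_i(\phi(v,s,R_{i,\ell,s}))\le z\}$.
   - Let $a_{i+1}$ be $a_i+r_i/\sqrt N$ clipped to $[0,1]$. Let $G_{i+1}$ be $G_i+\hat F_i^\circ/\sqrt N$ clipped to $[-1,1]$.
3. Let $\bar f_\theta$ output $f_i(x)$ for a uniformly random $i\le N$. Put $c_\theta=\frac1N\sum_i[a_ir_i+\Phi_{G_i}(V_i,S_i,f_i(X_i))]$.
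4. Return $\hat f=\bar f_\theta$ for the smallest $\theta$ with $c_\theta\le85\tau$, or the constant $0$ if there is none.

### 5.2 Bounds on the unfairness and the risk

**Theorem 3.** *Let Assumption 3 hold, with $n\ge2$, $\varepsilon_n\le1/10$ and $\tau\ge\varepsilon_n$. With probability at least $1-1/n$, the blind predictor $\hat f$ satisfies both of the following.*

1. *Whatever the black boxes, $\mathcal U(\hat f)\le410\,\tau$.*
2. *If $\mathbb E\sum_s|\hat\pi_s(X)-\pi_s(X)|\le\tau$, then $\mathcal R(\hat f)\le\mathcal R^{\rm bl}+410\,\tau+2\,\mathbb E|\hat\eta(X)-\eta(X)|$.*

*Sketch of proof.* The algorithm solves the feasibility problem "fair, and within mean squared distance $\theta$ of $\hat\eta$" by online gradient ascent on the multipliers. Each round uses fresh data, so no uniform convergence over predictors is needed. The statistic $c_\theta$ certifies feasibility. See Appendix E. ∎

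The two errors cannot both decay faster, even when the aware problem needs no data at all.

**Theorem 4.** *There are absolute constants $c,C>0$ such that, for every $n$, there is a family of models with the following properties. All have two equally likely groups and satisfy Assumptions 1 and 3 with $L_{tv}=1$. They share the same known $\psi,\phi,f^*,\eta,\pi$, and $f^*$ is itself CF. Every estimator $\hat f$ returning a blind predictor satisfies, in some model of the family,*
$$\mathbb E\big[\mathcal R(\hat f)-\mathcal R^{\rm bl}+C\,\mathcal U(\hat f)\big]\ \ge\ c\,n^{-1/3}.$$

*Sketch of proof.* The features reveal the group except when it is erased. Fairness requires equalizing the erasure rates at two linked values of the index. We perturb one of the rates by bumps whose signs cannot be estimated. See Appendix E. ∎

## 6 Relaxed CF under unfairness budget

We return to the setting of Section 4.1. For $\rho\in[0,1)$, define the blind predictor
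$$f_\rho=(1-\rho)\sum_{k\ge0}\rho^k(BA)^k\eta .$$
The operator $BA$ is one step of a random walk. From $x$, draw a group from $\pi(x)$, compute the implied ability and rank, and move to a random individual with that ability and rank. Then $f_\rho(x)$ is the expected value of $\eta$ after a geometric number of steps.

We assume that the outcome weakly favours group 1 at equal ability and rank, and weakly favours group 2 at equal features:
$$y_1\ge y_2\quad\text{and}\quad\partial f^*\ge0. \tag{1}$$
For increasing $h_1\le h_2$, this holds whenever $f^*$ is a nondecreasing function of the pair $(T,V)$.

**Theorem 5.** *Let $K=2$ and let Assumptions 1 and 2(a) hold. Suppose that (1) holds or that $\mathbb P(O)=0$. Then $f_\rho$ minimizes $\mathcal R+\frac{\rho}{1-\rho}\,\mathcal U$ over all blind predictors, and $f_\rho\to f^{\rm bl}$ in $L^2$ as $\rho\uparrow1$. For every budget $\mathcal B\in(0,\mathcal U(\eta)]$ there is a $\rho$ with $\mathcal U(f_\rho)=\mathcal B$, and this $f_\rho$ solves*
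$$\min\{\mathcal R(f): f\text{ blind},\ \mathcal U(f)\le\mathcal B\}.$$

*Sketch of proof.* Rearrangement reduces the problem to a quadratic program over $\{q:\partial q\le0\}$. The resolvent $f_\rho$ solves the program with equality constraints, and (1) gives the multipliers the correct sign. See Appendix C. ∎

When $X$ determines $S$, the walk is stationary after one step and $f_\rho=(1-\rho)f^*+\rho f^{\rm aw}$. This is the interpolation of [1, 9], with $\sqrt\alpha=1-\rho$.

## 7 Example: the linear Gaussian model

Let $G\sim N(0,I_d)$ be independent of $S\in\{1,2\}$, and let $a,b$ be orthonormal vectors. For $\Delta,\gamma>0$, put $m=\Delta a-\gamma b$ and
$$X=G-m\mathbf 1_{S=2},\qquad V=a^\top G,\qquad f^*=V+c_S .$$
After whitening, this is a Gaussian version of the law school factor model of [2], with the posterior mean of the factor as ability. The bias of the index is $\Delta$, the strength of the proxy is $\gamma$, and the distance between the groups is $D=|m|$. Let $\bar c=\sum_sw_sc_s$ and $\xi\sim N(0,1)$.

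**Corollary 1.** *An optimal blind CF predictor is*
$$f^{\rm bl}(x)=\bar c+a^\top x+\Delta\,\frac{\sum_{k\in\mathbb Z}k\,e^{-|x+km|^2/2}}{\sum_{k\in\mathbb Z}e^{-|x+km|^2/2}} .$$
*The price of blindness is $(\Delta/D)^2\,\mathbb E\operatorname{Var}(\xi\mid\xi\bmod D)$. As $D\to\infty$, it is of order $\Delta^2D^{-1}e^{-D^2/8}$. The best affine blind CF predictor has risk $\mathcal R^{\rm aw}+(\Delta/D)^2$.*

The optimum is the Bayes predictor of a fictitious population with infinitely many equally likely groups, centred at the multiples of $m$. The proof is in Appendix C.

## 8 Discussion

A blind predictor can be counterfactually fair and accurate only to the extent that its features reveal the group. In the shift model of Section 3.2, deleting all proxies leaves no informative monotone fair score. The optimal predictors use proxies deliberately, so we do not claim that they satisfy the intent of a ban on using the attribute.

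The results have limits. The closed forms require two groups, a common index and a monotone outcome. Without monotonicity, the problem contains that of [10] as the case of constant $V$. Theorem 2 needs a bound on the guessing error at every ability level. The risk bound of Theorem 3 needs an accurate $\hat\pi$. For two groups with a common index and $X=(T,R)$, evaluating the output of Algorithm 1 at a point takes $O(N^2)$ scalar minimizations along one chain, but for general $\psi$ the recursion may branch exponentially. As in [1], all guarantees are relative to the chosen map $\psi$.

## Appendix A. Useful background

**(A1) One-dimensional transport [23].** The comonotone coupling maximizes the expected product of two square-integrable variables with given laws. The distance $\mathcal W_2$ is the $L^2(0,1)$ distance between quantile functions. The quantile function of a barycenter is the weighted mean of the quantile functions.

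**(A2) Alternating projections [24].** If $A,B$ are orthogonal projections of a Hilbert space, then $(AB)^k$ converges strongly to the projection onto the intersection of their ranges.

**(A3) Blackwell's theorem [16, 17].** Some Markov kernel maps $P$ to $P'$ and $Q$ to $Q'$ if and only if $\beta_{P',Q'}\ge\beta_{P,Q}$.

**(A4) Measurable selection [25, Theorem 18.1].** A Borel subset of a product of standard Borel spaces has a universally measurable selection on its projection.

**(A5) Online gradient ascent [26].** Let $\mathcal K\ni0$ be closed and convex in a Hilbert space. Let $y_1=0$, and let $y_{i+1}$ be the projection of $y_i+p_i/\sqrt N$ onto $\mathcal K$. If $y\in\mathcal K$ and all $p_i$ have norm at most $\sqrt2$, then $\sum_{i\le N}\langle y-y_i,p_i\rangle\le2\sqrt N$.

**(A6) Martingale concentration [27, Theorem 3.5].** The mean of $N$ martingale differences in a separable Hilbert space, each of norm at most $b$, has norm at least $r$ with probability at most $2e^{-Nr^2/(2b^2)}$.

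**Existence of a proxy score.** Append an independent uniform variable $\zeta$ to $X$. This does not change what randomized predictors can achieve. Let $J_t$ be the c.d.f. of $\pi_2(X)$ given $T=t$, and put
$$W=(1-\zeta)J_T(\pi_2(X)-)+\zeta J_T(\pi_2(X)).$$
Given $T$, this randomized probability transform is uniform, and $\pi_2(X)=J_T^{-1}(W)$ almost surely. The law of $W$ given $(T,S)$ is absolutely continuous with respect to its law given $T$, so it has no atoms.

## Appendix B. Proof of Proposition 1

A blind CF predictor maps $Q_{t,s}$ to $\mu_{f|h_s(t)}$ for almost every $t$ and every $s$. This proves necessity.

For sufficiency, let $Q_t$ be the law of $X$ given $T=t$, and let $\bar\pi_s(t)=\mathbb P(S=s\mid T=t)$. For almost every $t$ we have $\bar\pi_s(t)>0$ and $dQ_{t,s}/dQ_t=\pi_s/\bar\pi_s(t)$. Consider the pairs $(t,\Gamma)$ in which $\Gamma$ is a probability on $\mathcal X\times\mathbb R$ with first marginal $Q_t$ and
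$$\int\pi_s(x)\mathbf 1_{z\le r}\,d\Gamma(x,z)=\bar\pi_s(t)\,\mu_{h_s(t)}((-\infty,r])\qquad(s\in[K],\ r\in\mathbb Q).$$
These pairs form a Borel set, and by hypothesis almost all of its sections are nonempty. By (A4) there is a selection $\Gamma_t$, which is Borel after modification on a null set.

The measure $\int\Gamma_t\,d\mathbb P_T(t)$ has first marginal $\mathbb P_X$. Disintegrating it with respect to $x$ defines a blind predictor. Since $\Gamma_t$ is carried by $\{T(x)=t\}$, the displayed identity says that the output has law $\mu_{h_s(t)}$ given $(T,S)=(t,s)$. The predictor is therefore CF with conditional laws $(\mu_v)$. The statement for $K=2$ follows from (A3). ∎

## Appendix C. Proof of Theorems 1 and 5 and Corollary 1

For $g,q\in H$, computing the covariance given $X$ yields
$$\langle g-Bg,q\rangle=\mathbb E[\pi_1\pi_2\,\partial g\,\partial q]. \tag{2}$$
Predictors with $\mathbb EZ^2=\infty$ have infinite risk and can be ignored.

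**Lemma 1 (rearrangement).** *Let Assumptions 1 and 2(a) hold. For a predictor $f$, put $q=F^{-1}_{f|V,S}(U)\in H$. Then:*

1. *$\mathcal U(f)=\|q-Aq\|^2$;*
2. *$\mathbb E[Zf^*]\le\langle q,f^*\rangle$ and $\mathcal R(f)\ge\|q-f^*\|^2$;*
3. *if $f$ is blind, then $\partial q\le0$ almost surely.*

*Proof.* The triples $(q,V,S)$ and $(Z,V,S)$ have the same law. Given $(V,S)$, both $q$ and $f^*$ are nondecreasing in $U$. Parts 1 and 2 follow from (A1).

For part 3, write $q(t,w,s)=F^{-1}_{f|h_s(t),s}(F_{h_s(t),s}(w))$, which is nondecreasing in $w$. Fix a rational $z$. Put $\chi(X)=\mathbb P(Z>z\mid X)$, and let $I_s$ be the upper half-line $\{w:q(t,w,s)>z\}$. Write $\mathbb E_t$ for expectation given $T=t$. Since $f$ is blind and $(q,T,S)$ has the law of $(Z,T,S)$, for almost every $t$,
$$\mathbb E_t[\pi_s\chi]=\mathbb E_t[\pi_s\mathbf 1_{I_s}(W)],\qquad s=1,2. \tag{3}$$

We claim that $O\cap\{W\in I_2\setminus I_1\}$ is null given $T=t$. This is clear unless some $w_0\in I_2\setminus I_1$ has $p_0=p(t,w_0)\in(0,1)$. In that case $I=[w_0,\infty)$ satisfies $I_1\subset I\subset I_2$. Since $p(t,\cdot)$ is nondecreasing and $0\le\chi\le1$,
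$$(\mathbf 1_I(W)-\chi)(\pi_2-p_0)\ge0 .$$
Write $\pi_2-p_0=(1-p_0)\pi_2-p_0\pi_1$, take expectations and use (3). We obtain
$$-(1-p_0)\,\mathbb E_t[\pi_2\mathbf 1_{I_2\setminus I}(W)]-p_0\,\mathbb E_t[\pi_1\mathbf 1_{I\setminus I_1}(W)]\ge0 .$$
Both expectations therefore vanish. As $\pi_1,\pi_2>0$ on $O$, the claim follows. Thus, for each rational $z$, the event $O\cap\{q(T,W,1)\le z<q(T,W,2)\}$ is null. ∎

**Lemma 2 (invariant cone).** *The set $\mathcal C=\{g\in H:\partial g\ge0,\ g_1\ge g_2\}$ is a closed convex cone, and both $A$ and $B$ map it into itself.*

*Proof.* Closedness follows from $\mathbb E[\pi_1\pi_2(\partial g)^2]\le\|g\|^2$ and $w_1w_2\|g_1-g_2\|^2\le\|g\|^2$. Almost surely,
$$Ag-g=\begin{cases}-w_2(g_1-g_2)&\text{if }S=1,\\ \ \ \,w_1(g_1-g_2)&\text{if }S=2,\end{cases}\qquad Bg-g=\begin{cases}\ \ \,\pi_2\,\partial g&\text{if }S=1,\\-\pi_1\,\partial g&\text{if }S=2.\end{cases}$$
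Let $g\in\mathcal C$. Then $Ag-g$ is nonpositive on $\{S=1\}$ and nonnegative on $\{S=2\}$. On $O$ both groups have positive conditional probability, so $\partial(Ag)\ge\partial g\ge0$. Also $(Ag)_1=(Ag)_2$, hence $Ag\in\mathcal C$.

The signs of $Bg-g$ are opposite, so $(Bg)_1\ge g_1\ge g_2\ge(Bg)_2$. Also $\partial(Bg)=0$, hence $Bg\in\mathcal C$. ∎

### C.1 Proof of Theorem 1

Since $\eta=Bf^*$ and $\Pi B=\Pi$, the limit formula follows from (A2). The variable $f^{\rm bl}$ is a function of $X$, so it is blind. It is also a function of $(V,U)$, which is independent of $S$, so it is CF.

Let $f$ be blind and CF, with rearrangement $q$. Lemma 1 gives $q=Aq$ and $\partial q\le0$. Put $g^{(k)}=(AB)^kAf^*$. Assumption 2(b) says that $g^{(0)}\in\mathcal C$, so $g^{(k)}\in\mathcal C$ for all $k$ by Lemma 2. By (2),
$$\langle q,g^{(k+1)}-g^{(k)}\rangle=\langle q,Bg^{(k)}-g^{(k)}\rangle=-\mathbb E[\pi_1\pi_2\,\partial q\,\partial g^{(k)}]\ge0 .$$
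We have $\langle q,f^*\rangle=\langle q,g^{(0)}\rangle$, and $g^{(k)}\to f^{\rm bl}$ by (A2). Hence
$$\mathbb E[Zf^*]\le\langle q,f^*\rangle\le\langle q,f^{\rm bl}\rangle. \tag{4}$$
Since $\mathcal R(f^{\rm bl})=\|f^*\|^2-\|f^{\rm bl}\|^2$, it follows that
$$\mathcal R(f)\ge\|q\|^2-2\langle q,f^{\rm bl}\rangle+\|f^*\|^2=\mathcal R(f^{\rm bl})+\|q-f^{\rm bl}\|^2 .$$
Given $V=v$, the pair $(q,f^{\rm bl})$ couples $\mu_{f|v}$ and $\mu_{f^{\rm bl}|v}$. This proves the stated inequality.

For an aware CF predictor, parts 1 and 2 of Lemma 1 give $q=Aq$ and $\mathcal R(f)\ge\|f^*-Af^*\|^2$. The predictor $Af^*$ attains this bound. Pythagoras' theorem then gives the price of blindness.

For a binary blind CF rule, $q\in\{0,1\}$ and $\mathbb EZ=\mathbb Eq$. By (4), $\mathbb E[Z(Y-c)]\le\mathbb E(f^{\rm bl}-c)_+$. The rule $\mathbf 1\{f^{\rm bl}>c\}$ lies in the range of $\Pi$, so it is blind and CF and it attains this bound. ∎

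### C.2 Proof of Theorem 5

Let $\lambda=\rho/(1-\rho)$ and $J(g)=\|g-f^*\|^2+\lambda\|g-Ag\|^2$. The series defining $f_\rho$ gives $(1+\lambda)f_\rho=Bf^*+\lambda BAf_\rho$. Therefore
$$E=(1+\lambda)f_\rho-f^*-\lambda Af_\rho$$
satisfies $BE=0$.

Under (1) we have $f^*\in\mathcal C$, so $Af_\rho\in\mathcal C$ by Lemma 2. Hence $\partial E=-\partial f^*-\lambda\,\partial(Af_\rho)\le0$. If instead $\mathbb P(O)=0$, then $\partial E=0$. In both cases Assumption 2(b) also holds, in the first by Lemma 2.

Let $f$ be any blind predictor, with rearrangement $q$. By (2) and Lemma 1,
$$\langle E,q-f_\rho\rangle=\langle E-BE,q\rangle=\mathbb E[\pi_1\pi_2\,\partial E\,\partial q]\ge0 .$$
The gradient of the quadratic $J$ at $f_\rho$ is $2E$. Expanding $J$ there and using Lemma 1 gives
$$\mathcal R(f)+\lambda\,\mathcal U(f)\ge J(q)\ge J(f_\rho)+\|q-f_\rho\|^2. \tag{5}$$

Conversely, the conditional law of $Af_\rho$ given $(V,S)$ does not depend on $S$. Using it as a candidate barycenter gives $\mathcal U(f_\rho)\le\|f_\rho-Af_\rho\|^2$. Thus $\mathcal R(f_\rho)+\lambda\,\mathcal U(f_\rho)\le J(f_\rho)$, and $f_\rho$ is a minimizer.

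Taking $f=f_\rho$ in (5) shows that $f_\rho$ equals its own rearrangement. Hence $\mathcal U(f_\rho)=\|f_\rho-Af_\rho\|^2$. The map $\rho\mapsto f_\rho$ is continuous in $L^2$ and starts at $\eta$. It tends to $f^{\rm bl}$, since it is the Abel mean of a sequence with that limit. So $\mathcal U(f_\rho)$ takes every value $\mathcal B\in(0,\mathcal U(\eta)]$. For the corresponding $\rho$, any blind $f$ with $\mathcal U(f)\le\mathcal B$ satisfies
$$\mathcal R(f)\ge\mathcal R(f_\rho)+\lambda(\mathcal B-\mathcal U(f))\ge\mathcal R(f_\rho).\qquad∎$$

### C.3 Proof of Corollary 1

Take $T=a^\top X$, $h_1(t)=t$ and $h_2(t)=t+\Delta$. The log-odds of group 2 equal $-\Delta T+\gamma\,b^\top X$ plus a constant, so $W=b^\top X$ is a proxy score. We have $Af^*=V+\bar c$ and $\partial(Af^*)=\Delta>0$. Theorem 1 therefore applies.

The range of $A$ consists of the functions of the projection of $G$ onto the plane spanned by $a,b$. Since $0<\pi_2<1$ everywhere, such a function is also a function of $X$ exactly when it is almost everywhere invariant under translation by $m$. Thus $\Pi$ averages over the points $x+km$, $k\in\mathbb Z$, with Gaussian weights. This gives the formula for $f^{\rm bl}$.

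Only the coordinate $\xi=m^\top G/D$ is affected, and its coefficient in $V$ is $\Delta/D$. This gives the price.

Write $\xi=\xi_0+Dk$ with $\xi_0\in[-D/2,D/2)$ and $k\in\mathbb Z$. The price is $\Delta^2\,\mathbb E\operatorname{Var}(k\mid\xi_0)$, which is at most $\Delta^2\mathbb Ek^2=(2+o(1))\Delta^2\mathbb P(\xi>D/2)$. An integer variable with largest atom $p$ has variance at least $(1-p)/2$, by comparison with an independent copy. The conditional mode of $k$ is $0$, so the price is at least $\Delta^2\mathbb P(k\ne0)/2=\Delta^2\mathbb P(\xi>D/2)$. This gives its order.

Finally, an affine predictor $u^\top X+u_0$ is CF if and only if $u^\top m=0$. Its risk is then $\mathcal R^{\rm aw}+|u-a|^2+(u_0-\bar c)^2$, whose minimum is $\mathcal R^{\rm aw}+\Delta^2/D^2$. ∎

## Appendix D. Proof of Theorem 2

### D.1 Upper bound

Let $f$ be an aware CF predictor with conditional laws $\mu_v$. Clipping preserves CF and does not increase the risk, so we assume that $f$ takes values in $[-M,M]$. Put $\hat S=\hat s(X)$ and $\hat V=\psi(X,\hat S)$.

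Given $(V,S)=(v,s)$, we have $(\hat V,\hat S)=(v,s)$ outside an event of probability at most $\epsilon$. Hence there are probability kernels $\alpha^\pm$ from $\mathcal V\times[K]$ to $[-M,M]$, and a Markov kernel $\mathcal D$ on $\mathcal V\times[K]$, such that for almost every $(v,s)$:

- the output of $f(X,\hat S)$ has conditional law $\mu_v+\epsilon(\alpha^+_{v,s}-\alpha^-_{v,s})$;
- $(\hat V,\hat S)$ has conditional law $(1-\epsilon)\delta_{(v,s)}+\epsilon\mathcal D((v,s),\cdot)$.

Explicitly, $\epsilon\alpha^+$ and $\epsilon\alpha^-$ are the conditional laws of the outputs of $f(X,\hat S)$ and $f(X,S)$ restricted to $\{\hat S\ne S\}$, both completed to mass $\epsilon$ by an atom at $M$. Likewise $\epsilon\mathcal D$ is completed by an atom at $(v,s)$. On the exceptional null set, put $\alpha^\pm=\delta_M$ and $\mathcal D((v,s),\cdot)=\delta_{(v,s)}$.

For $\omega\in(0,1)$ and a probability kernel $\kappa$ from $\mathcal V\times[K]$ to $[-M,M]$, define a blind predictor as follows. With probability $1-\omega$, use $f(X,\hat S)$. Otherwise draw from $\kappa_{\hat V,\hat S}$. Its output can be coupled to agree with that of $f$ with probability at least $1-\epsilon-\omega$, so its risk is at most $\mathcal R(f)+4M^2(\epsilon+\omega)$. Its conditional law is
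$$(1-\omega)\mu_v+(1-\omega)\epsilon(\alpha^+-\alpha^-)_{v,s}+\omega\big[(1-\epsilon)\kappa+\epsilon\mathcal D\kappa\big]_{v,s}. \tag{6}$$
We give two choices that make (6) independent of $s$. If a choice has $\omega\ge1$, the corresponding risk bound holds trivially, because the constant $0$ has risk at most $M^2$.

**First choice.** Take $\omega=K\epsilon$ and consider the equation
$$K(1-\epsilon)\,\kappa_{v,s}=(1-\omega)\alpha^-_{v,s}+\sum_{s'\ne s}\zeta_{v,s'},\qquad\text{where }\ \zeta=(1-\omega)\alpha^++\omega\mathcal D\kappa .$$
If $\kappa$ is a probability kernel, the right side is nonnegative with mass $K-\omega=K(1-\epsilon)$. After division by this mass, it defines a self-map of the probability kernels. For the complete uniform total variation metric, this map has Lipschitz constant at most $(K-1)\epsilon/(1-\epsilon)<1$. It therefore has a fixed point.

Substituting the fixed point into (6) gives $(1-\omega)\mu_v+\epsilon\sum_{s'}\zeta_{v,s'}$, which does not depend on $s$. The added risk is at most $4M^2(K+1)\epsilon\le6M^2K\epsilon$.

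**Second choice.** Let $J=\lceil\epsilon^{-1/3}\rceil$. Before forming $\alpha^\pm$, round the output of $f$ randomly and without bias to the adjacent points of the uniform grid of $J+1$ points on $[-M,M]$. This preserves CF and adds at most $M^2/J^2$ to the risk. The kernels $\alpha^\pm$ are now supported on the grid.

Take $\omega=2(J+1)\epsilon$, so that $\omega<1$ implies $\epsilon<1/4$. By a Neumann series, $(1-\epsilon)I+\epsilon\mathcal D$ is invertible on bounded measurable functions, with inverse of norm at most $1/(1-2\epsilon)\le2$. For each grid point $z$, put
$$\kappa(\{z\})=\frac1{J+1}-\frac{(1-\omega)\epsilon}{\omega}\big[(1-\epsilon)I+\epsilon\mathcal D\big]^{-1}(\alpha^+-\alpha^-)(\{z\}).$$
The second term has absolute value at most $2\epsilon/\omega=1/(J+1)$, and it sums to zero over $z$. So $\kappa$ is a probability kernel. Now (6) is $(1-\omega)\mu_v$ plus $\omega$ times the uniform law on the grid. The added risk is at most
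$$M^2\big[J^{-2}+4(2J+3)\epsilon\big]\le M^2\big[9\epsilon^{2/3}+20\epsilon\big]\le29M^2\epsilon^{2/3}.$$
Taking the infimum over $f$ completes the upper bound.

### D.2 Lower bound

Let $V$ be uniform on $[0,1)$, let $S$ be uniform on $[K]$, and put $T=V-(S-1)/K \bmod 1$. Independently, set $R=S$ with probability $1-\epsilon$ and $R=1$ otherwise. Take $X=(T,R)$ and $f^*=M(2V-1)$. This model belongs to $\mathcal P(K,\epsilon,M)$, with $\hat s(X)=R$, and it has $\mathcal R^{\rm aw}=0$.

A blind CF predictor satisfies, for almost every $t$ and with addition modulo 1,
$$\mu_{f|t+(s-1)/K}=(1-\epsilon)f((t,s),\cdot)+\epsilon f((t,1),\cdot)\ \ge\ \epsilon\,\mu_{f|t}.$$
Condition on $Z$ and on $V\bmod 1/K$. By Bayes' rule, $V$ is then distributed on $K$ points spaced $1/K$ apart, with probabilities satisfying $p_i\ge\epsilon p_j$ for all $i,j$. Write $\max_jp_j=1/k$, and let $\sigma^2$ be the conditional variance of $V$.

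Every atom is at least $\epsilon/k$, so
$$\sigma^2\ge\frac{\epsilon K}{k}\cdot\frac{1-K^{-2}}{12}\ge\frac{\epsilon K}{16k}.$$
Adding independent uniform noise of width $1/K$ produces a density bounded by $K/k$, whose variance is at least $k^2/(12K^2)$. Hence also $\sigma^2\ge(k^2-1)/(12K^2)$.

If $k\le2$, the first bound gives $\sigma^2\ge K\epsilon/32$. If $k\ge2$, put $x=k/K$. The two bounds give $\sigma^2\ge\max\{\epsilon/x,x^2\}/16\ge\epsilon^{2/3}/16$. Since $\mathcal R(f)\ge4M^2\,\mathbb E\sigma^2$, the lower bound follows. ∎

## Appendix E. Proof of Theorems 3 and 4

### E.1 Proof of Theorem 3

Write $\varepsilon=\varepsilon_n$. The hypotheses imply $n>600$, $1/n\le\varepsilon$ and $L\le2L_{tv}/\varepsilon$. Hence
$$\frac{nw_{\min}}L\ge\frac{\log n}{2\varepsilon^2},\qquad N\ge\frac{\log n}{16\varepsilon^2},\qquad KL\le n .$$

**Filling the cells.** Each cell has expected count at least $nw_{\min}/(2L)\ge2N$. By Chernoff's bound, some cell has fewer than $N$ observations with probability at most $KLe^{-nw_{\min}/(16L)}\le n^{-2}$.

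Extend the sample to an infinite sequence, and analyze the algorithm run on the first $N$ points of each cell. This run agrees with the actual one when all cells are filled. The data of different rounds are now independent, and $f_i$ depends only on earlier rounds. Each $f_i$ is measurable, being the smallest minimizer of an objective that is measurable in $x$ and continuous in $z$.

**The game.** Work in $\mathbb R\oplus L^2([0,1]\times[K]\times[0,1])$, with measure $dv\,w_s\,dz$. Let $\mathcal K=[0,1]\times\{G:|G|\le1\}$ and $y_i=(a_i,G_i)$. For a blind predictor $f$ with values in $[0,1]$, put $\hat{\mathcal R}(f)=\mathbb E(Z-\hat\eta(X))^2$ and $F_f(v,s,z)=F_{f|v,s}(z)$. Define
$$\mathbf p(f)=(\hat{\mathcal R}(f)-\theta,\ F_f^\circ),\qquad \hat{\mathbf p}_i=(r_i,\ \hat F_i^\circ).$$
The map $\mathbf p$ is affine under mixtures. The vectors $\hat{\mathbf p}_i$ and all elements of $\mathcal K$ have norm at most $\sqrt2$.

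The map $G\mapsto G^\circ$ is an orthogonal projection. For $y=(a,G)$, this and the blindness of $f$ give
$$\begin{aligned}\langle y,\mathbf p(f)\rangle&=a(\hat{\mathcal R}(f)-\theta)+\mathbb E\,\Phi_G(V,S,Z)\\&=a(\hat{\mathcal R}(f)-\theta)+\mathbb E\sum_s\pi_s(X)\Phi_G(\psi(X,s),s,Z).\end{aligned}\tag{7}$$
On $[0,1]$ we have $\mathcal W_2^2\le\mathcal W_1$. Using the mixture $\sum_sw_s\mu_{f|v,s}$ as a candidate barycenter gives $\mathcal U(f)\le\|F_f^\circ\|_{L^1}$. Therefore
$$(\hat{\mathcal R}(f)-\theta)_++\mathcal U(f)\le\sup_{y\in\mathcal K}\langle y,\mathbf p(f)\rangle. \tag{8}$$

**Concentration.** Let $m_\theta=\frac1N\sum_i\langle y_i,\mathbf p(f_i)\rangle$. By (7), the $i$-th term of $c_\theta$ has conditional mean $\langle y_i,\mathbf p(f_i)\rangle$ given the past. It is bounded by $3$ in absolute value.

By Assumption 3, the conditional mean of $\hat F_i$ is within $L_{tv}/L\le\varepsilon$ of $F_{f_i}$ almost everywhere. So the conditional mean of $\hat{\mathbf p}_i$ is within $\varepsilon$ of $\mathbf p(f_i)$ in norm, with no bias in the first coordinate.

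Apply (A6) with $b=6$ and $r=80\varepsilon$ to three martingales for each of the $n$ values of $\theta$. With probability at least $1-6n^{-4}$, for every $\theta$, each of
$$|c_\theta-m_\theta|,\qquad\Big|\frac1N\sum_i\langle y_i,\hat{\mathbf p}_i\rangle-m_\theta\Big|,\qquad\Big\|\frac1N\sum_i\hat{\mathbf p}_i-\mathbf p(\bar f_\theta)\Big\|$$
is at most $81\varepsilon$. Together with the filling of the cells, this event has probability at least $1-1/n$. We work on it from now on.

**Unfairness.** Clipping is the projection onto $\mathcal K$, so (A5) applies. Combining it with (8) and the three bounds gives
$$(\hat{\mathcal R}(\bar f_\theta)-\theta)_++\mathcal U(\bar f_\theta)\le c_\theta+(2+\sqrt2)\,81\varepsilon+\frac2{\sqrt N}\le c_\theta+324\varepsilon. \tag{9}$$
For an accepted $\theta$, the right side is at most $409\tau$. The fallback constant is exactly fair. This proves part 1.

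**Risk.** Let $f$ be any blind CF predictor, clipped to $[0,1]$. Let $\theta$ be the smallest grid value that is at least $\hat{\mathcal R}(f)$. Then $\langle y_i,\mathbf p(f)\rangle\le0$ for all $i$.

Since $|\Phi_{G_i}|\le2$, replacing $\pi$ by $\hat\pi$ changes (7) by at most $2\tau$. The predictor $f_i$ minimizes the modified expression. Hence $\langle y_i,\mathbf p(f_i)\rangle\le4\tau$, and so $c_\theta\le4\tau+81\varepsilon\le85\tau$. The selected grid value is therefore at most $\hat{\mathcal R}(f)+1/n$. By (9), $\hat{\mathcal R}(\hat f)\le\hat{\mathcal R}(f)+410\tau$.

For a blind predictor, $\mathcal R-\hat{\mathcal R}$ equals $2\mathbb E[Z(\hat\eta(X)-\eta(X))]$ plus a constant. Two outputs in $[0,1]$ differ by at most $1$, so
$$\mathcal R(\hat f)-\mathcal R(f)\le410\tau+2\,\mathbb E|\hat\eta(X)-\eta(X)| .$$
Taking the infimum over $f$ proves part 2. ∎

### E.2 Proof of Theorem 4

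**The family.** Let $V$ be uniform on $[0,1)$. Put $T=V+\frac12\mathbf 1_{S=2}\bmod1$ and $f^*=\mathbf 1\{V\ge1/2\}$. Let $R=*$ with probability $e(T)$ and $R=S$ otherwise, and take $X=(T,R)$. On $\{R=*\}$ we have $\pi_2=\eta=1/2$. Elsewhere $X$ reveals $S$. So $\eta$ and $\pi$ do not depend on $e$.

Let $J=\lceil n^{1/3}\rceil$ and $g(t)=2^{-8}\operatorname{dist}(t,\frac1{2J}\mathbb Z)\le2^{-10}$. Cut $[0,1/2)$ into $J$ equal cells. For $\sigma\in\{\pm1\}^J$, put $e=1/2+\sigma_jg$ on the $j$-th cell and $e=1/2$ on $[1/2,1)$. The function $e$ is $1$-Lipschitz on the circle, so Assumptions 1 and 3 hold.

If $\sigma$ and $\sigma'$ differ in one sign, the Kullback–Leibler divergence between the samples is at most $n\cdot\frac1{2J}\cdot\frac{16}3(2\max g)^2\le\frac12$. By Pinsker's inequality, their total variation distance is at most $1/2$.

**The benchmark.** We have $\mathcal R(\eta)=\frac14\int_0^1e$. A blind predictor may erase $R$ further, until the erasure rates at $t$ and $t+1/2$ both equal the larger of the two, and then apply $\eta$. This predictor is CF, so
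$$\mathcal R^{\rm bl}\le\mathcal R(\eta)+\frac14\int_0^{1/2}g .$$

**A pointwise bound.** Fix a blind predictor $f$ and $v<1/2$, and write $g=g(v)$. Let $\alpha_0$ and $\alpha_*$ be the output laws at $(v,1)$ and $(v,*)$. Put
$$d=\int z^2d\alpha_0+\int(z-\tfrac12)^2d\alpha_*,\qquad\mu_\pm=(\tfrac12\mp g)\alpha_0+(\tfrac12\pm g)\alpha_* .$$
At ability $v$, group 1 has output law $\mu_{\sigma(v)}$, where $\sigma(v)$ is the sign of the cell containing $v$. Group 2 has an output law $\mu'$ that does not depend on $\sigma$.

With $C=2\cdot10^5$, define $\Lambda_\pm(v)=d/8+\frac C4\mathcal W_2^2(\mu_\pm,\mu')\ge0$. We have $\mathcal R(f)=\mathcal R(\eta)+\mathbb E(Z-\eta(X))^2$ and $e\in[1/4,3/4]$. Therefore
$$\mathcal R(f)-\mathcal R^{\rm bl}+C\,\mathcal U(f)\ge\int_0^{1/2}\big(\Lambda_{\sigma(v)}(v)-g(v)/4\big)\,dv. \tag{10}$$

We claim that $\Lambda_++\Lambda_-\ge2g$. This is immediate if $d\ge8g$. Otherwise Markov's inequality gives
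$$\alpha_0([\tfrac18,\infty))+\alpha_*((-\infty,\tfrac38])\le512g\le\tfrac12 .$$
On $I=[1/8,3/8]$, the c.d.f.s of $\mu_\pm$ then satisfy $g\le F_--F_+\le2g$. Clip both quantile functions to $I$. Their $L^1$ distance is $\int_I(F_--F_+)\ge g/4$. They differ only on $[F_+(1/8),F_-(3/8)]$, an interval of length at most $\mu_-(I)+2g\le514g$. By Cauchy–Schwarz,
$$\mathcal W_2^2(\mu_+,\mu_-)\ge\frac{(g/4)^2}{514g}=\frac g{8224}.$$
The triangle inequality now gives $\Lambda_++\Lambda_-\ge\frac C8\mathcal W_2^2(\mu_+,\mu_-)\ge2g$, which proves the claim.

**Conclusion.** Apply the claim to $f=\hat f$. For each $v$, pair the sign vectors that differ only on the cell containing $v$. Their sample laws share mass at least $1/2$, so the two expectations of $\Lambda_{\sigma(v)}(v)$ sum to at least $g(v)$. Averaging (10) over $\sigma$ gives
$$\max_\sigma\mathbb E_\sigma\big[\mathcal R(\hat f)-\mathcal R^{\rm bl}+C\,\mathcal U(\hat f)\big]\ge\frac14\int_0^{1/2}g=\frac{2^{-14}}J\ge2^{-15}n^{-1/3}.\qquad∎$$
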